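# A Short Proof of Stability and Delay Scaling for Data Gathering by a Mobile Collector

Claude

*Autonomous unpublished manuscript*

**Abstract.** Messages arrive as a Poisson process at uniform locations in a square. A mobile collector receives them one at a time, each in a fixed time, from within a fixed positive range. Çelik and Modiano showed that this system can be stabilized exactly when its load satisfies $\rho<1$, and that its optimal delay is $\Theta(\frac{1}{1-\rho})$ as $\rho\to1$. We obtain both facts in a few lines by trapping the workload, on every sample path, between those of two M/D/1 queues, up to an additive constant. The argument covers every policy under which the non-receiving time during a message's stay is bounded by a constant. It uses no embedded Markov chain, recurrence criterion or polling formula. One chain-rule identity then gives their explicit lower bound for all stable policies and the exact delay of their Partitioning policy. Their theorems on multiple non-interfering collectors follow from the same arguments.

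## I. Introduction

A mobile receiver can connect nodes that are too far apart to communicate directly, but its travel delays their messages. Çelik and Modiano [9], [10] quantified this delay in the following setting. Messages arrive at Poisson rate $\lambda$, uniformly over a square. A collector of speed $v$ must stop within distance $r^*>0$ of a message and spend time $s$ receiving it.

Their main result is that a stable policy exists if and only if $\rho=\lambda s<1$, and that the optimal average delay $T^*$ then satisfies

$$
\frac{\mathbb E[(\|U\|-r^*)^+]}{v(1-\rho)}\;\le\;T^*-s-\frac{\lambda s^2}{2(1-\rho)}\;\le\;\frac{(n_s-\rho)\,\ell}{2v(1-\rho)}. \tag{1}
$$

Here $U$ is a uniform point of the square, measured from its center. The upper bound is the exact value for a policy that cycles through a grid of $n_s$ cells of side $\ell\le\sqrt2\,r^*$, with an even number of cells per row. Thus $T^*=\Theta(\frac1{1-\rho})$. In the Dynamic Traveling Repairman Problem of Bertsimas and van Ryzin [5], where the vehicle must reach each location, the order is $\frac1{(1-\rho)^2}$.

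The proof in [9] has four separate parts. Necessity of $\rho<1$ comes from an induction on departure times. Sufficiency comes from Foster's criterion for a Markov chain observed at the starts of tours. The lower bound adapts a steady-state calculation from [5]. The upper bound is quoted from the theory of multiuser reservation systems [4].

Cachon, Cetin and Yu [8] recently proved the delay scaling in greater generality, allowing random service times and a shrinking range. For fixed routes they also use an embedded chain. They prove its positive recurrence, compute two stationary moments, and pass to continuous time by sampling a length-biased tour. Altman, Foss, Riehl and Stidham [1] give pathwise bounds for vacation and polling systems. Their setting is again organized by cycles, each of which removes at least the work present at its start.

Our contribution is an inequality that makes the analysis of tours unnecessary. Let $V$ be the workload, and let $M_b$ be the workload of an M/D/1 queue with the same arrivals and service time $b$. Suppose that the collector spends at most time $\tau$ not receiving during any one message's stay. Then, for every integer $k\ge1$,

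$$
M_s(t)\;\le\;V(t)\;\le\;ks+\tau+M_{s+\tau/k}(t). \tag{2}
$$

The reason is that travel done while $k$ or more messages wait can be divided among them, at a cost of at most $\tau/k$ each. With the Pollaczek–Khinchin formula, (2) gives the stability condition and the delay scaling, for the two order-optimal policies of [9] at once. It also bounds the moments of $V(t)$ uniformly in $t$, which reduces the exact upper bound in (1) to a short calculation.

We have not found the right side of (2) in the literature, although the intuition that large batches share their travel is familiar from [5]. The other ingredients are known. The left side of (2) is the standard workload comparison, used for spatial queues in [2] and [8]. The formula in Lemma 1 is a form of the work decomposition of Boxma and Groenendijk [6], and deriving such formulas from the squared workload is the rate conservation method (see [11], [12]). Bounding travel by the distance from the center of the region is taken from [5], [9]. Our proof of the explicit lower bound is about as long as the one in [9], but it does not assume that a steady state exists.

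Section II sets up the model. Section III proves (2), the stability condition and the scaling. Sections IV and V prove the two sides of (1), and Section VI treats several collectors.

## II. Model

Let $\mathcal R$ be a square of area $A$ centered at the origin. Messages arrive at the points $a_1<a_2<\cdots$ of a Poisson process of rate $\lambda>0$, at independent uniform locations $U_j\in\mathcal R$. We write $\Lambda(u,t]$ for the number of arrivals in $(u,t]$, and $U$ for a further independent uniform point.

The collector moves in $\mathcal R$ at speed $v$, and it may also rest. To receive a message it stands within distance $r^*>0$ of it for an uninterrupted time $s$, after which the message departs. It receives one message at a time. A policy may use the past and independent randomness, but not future arrivals. The system starts empty, and the load is $\rho=\lambda s$. Asymptotics as $\rho\to1$ keep all parameters other than $\lambda$ fixed.

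Let $N(t)$ be the number of messages present and $V(t)$ their total remaining reception time, both right-continuous. The collector is *off* when it is not receiving, and $I(t)$ is the indicator of being off. Let $D_j$ be the total off time during the stay of message $j$.

As in [9], a policy is *stable* if $\limsup_t\mathbb E N(t)<\infty$. Since $\mathbb EN(t)\le\lambda t$, this is the same as $\sup_t\mathbb EN(t)<\infty$. The *time average delay* is

$$
T=\limsup_{t\to\infty}\frac{\langle N\rangle_t}{\lambda},\qquad\text{where}\quad\langle Y\rangle_t=\frac1t\int_0^t\mathbb E\,Y(u)\,du. \tag{3}
$$

In the steady state assumed in [9], Little's law identifies $T$ with the mean time from arrival to departure. We let $T^*$ be the infimum of $T$ over stable policies.

Work enters in amounts $s$ and drains at rate $1-I$, so

$$
V(t)=V(u)+s\Lambda(u,t]-(t-u)+\int_u^tI,\qquad 0\le u\le t. \tag{4}
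$$

The difference $sN-V\in[0,s]$ is the elapsed part of the current reception, and each completed reception adds $s^2/2$ to its integral. Hence $\int_0^t(sN-V)$ is within $s^2N(t)/2$ of $s^2\Lambda(0,t]/2$. For a stable policy this gives

$$
\frac{\langle N\rangle_t}{\lambda}=\frac{\langle V\rangle_t}{\lambda s}+\frac s2+O(1/t). \tag{5}
$$

We use two textbook facts.

**Compensation formula** [7]. If $H(u,x)\ge0$ is predictable, that is, determined by the history before time $u$, then

$$
\mathbb E\sum_{a_j\le t}H(a_j,U_j)=\lambda\int_0^t\mathbb E\,H(u,U)\,du. \tag{6}
$$

**Pollaczek–Khinchin (P-K) formula** [3]. The workload of an initially empty M/D/1 queue with service time $b$ is

$$
M_b(t)=\sup_{0\le u\le t}\big\{b\Lambda(u,t]-(t-u)\big\}.
$$

If $\lambda b\ge1$, then $\mathbb EM_b(t)\to\infty$. If $\lambda b<1$, then $\mathbb EM_b(t)$ increases to $\frac{\lambda b^2}{2(1-\lambda b)}$ and $\sup_t\mathbb E[M_b(t)^2]<\infty$.

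## III. Stability

### A. Necessary Condition for Stability

**Theorem 1.** *If a policy is stable, then $\rho<1$ and $T\ge s+\frac{\lambda s^2}{2(1-\rho)}$.*

*Proof.* Dropping $V(u)$ and the integral from (4) gives $sN(t)\ge V(t)\ge M_s(t)$. Apply the P-K formula and (5). ∎

### B. Sufficient Condition for Stability

For a constant $\tau$, call a policy *$\tau$-bounded* if $D_j\le\tau$ for every message $j$.

**Theorem 2.** *Under a $\tau$-bounded policy, for every integer $k\ge1$ and every $t\ge0$,*

$$
V(t)\le ks+\tau+M_{s+\tau/k}(t).
$$

*If also $\rho<1$, then the policy is stable, $\sup_t\mathbb E[V(t)^2]<\infty$, and*

$$
\sup_t\,\mathbb EV(t)\le\frac{2s+3\tau}{1-\rho}. \tag{7}
$$

*Proof.* If $N(t)<k$, then $V(t)<ks$. Otherwise let $u\le t$ be the last time at which $N$ rose from $k-1$ to $k$. At least $k$ messages are present throughout $[u,t]$. In all, $k+\Lambda(u,t]$ messages are present at some point of this interval, and each sees off time at most $\tau$. Therefore

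$$
k\int_u^tI\;\le\;\int_u^tNI\;\le\;\tau\big(k+\Lambda(u,t]\big).
$$

Insert this and $V(u)\le ks$ into (4):

$$
V(t)\le ks+\tau+\Big(s+\frac\tau k\Big)\Lambda(u,t]-(t-u).
$$

This proves the first claim.

For $\rho<1$, take $k=\lfloor 2\lambda\tau/(1-\rho)\rfloor+1$ and $b=s+\tau/k$. Then $1-\lambda b\ge(1-\rho)/2$ and $\lambda b^2\le b\le s+\tau$. By the P-K formula, the second moment of $V(t)$ is bounded and

$$
\mathbb EV(t)\le s+\frac{2\rho\tau}{1-\rho}+\tau+\frac{s+\tau}{1-\rho}\le\frac{2s+3\tau}{1-\rho}.
$$

Stability follows from $N\le V/s+1$. ∎

Two policies of [9] are $\tau$-bounded with $\tau$ independent of $\lambda$.

*1) Partitioning Policy.* Choose an even integer $q$ with $\ell=\sqrt A/q\le\sqrt2\,r^*$, and cut $\mathcal R$ into $n_s=q^2$ square cells of side $\ell$. Every point of a cell is within $r^*$ of the cell's center. Since $q$ is even, there is a cycle through all the cells in which consecutive cells share a side: follow the bottom row, then snake back through the columns of the remaining rows.

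The collector follows this cycle forever, hopping from center to center. At each center it receives messages from that cell until the cell is empty. A hop takes time $h=\ell/v$. No message waits through more than $n_s$ hops, so the policy is $n_sh$-bounded.

*2) TSPN Policy.* This policy is based on the traveling salesman problem with neighborhoods. The collector starts at the origin and rests there only while the system is empty. Otherwise it chooses a closed tour passing within $r^*$ of every message then present, of length at most $1+\epsilon$ times the minimum, for a fixed $\epsilon\ge0$. It receives those messages along the tour and then repeats.

The cycle above, with a detour to the origin, is always a candidate tour. So every tour has length at most $L=(1+\epsilon)(n_s+2)\ell$. A message waits through parts of at most two tours, and the policy is $2L/v$-bounded.

Theorems 1 and 2, with (5), now give the following.

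**Corollary 1.** *For fixed $r^*>0$, a stable policy exists if and only if $\rho<1$. The Partitioning and TSPN policies are stable for every $\rho<1$. Their delays and $T^*$ are all $\Theta(\frac1{1-\rho})$ as $\rho\to1$.*

## IV. Lower Bound on Delay

It remains to obtain the constants in (1). Both come from the chain rule. Write $V_j=V(a_j-)$. For every continuously differentiable $f$ with $f(0)=0$,

$$
f(V(t))=\sum_{a_j\le t}\big[f(V_j+s)-f(V_j)\big]-\int_0^tf'(V)+\int_0^tf'(V)\,I. \tag{8}
$$

In Section V we take $f(x)=x^2/2$. For an arbitrary stable policy only the first moment of $V$ is known to be bounded, so here we make $f$ linear above a threshold.

**Theorem 3.** *Let $\delta=\mathbb E[(\|U\|-r^*)^+]/v$. Every stable policy satisfies*

$$
T\;\ge\;\liminf_{t\to\infty}\frac{\langle N\rangle_t}{\lambda}\;\ge\;s+\frac{\lambda s^2/2+\delta}{1-\rho}.
$$

*Proof.* Let $X(t)$ be the collector's position and set $d_j=(\|U_j-X(a_j)\|-r^*)^+/v$. Then $d_j\le\Delta:=\sqrt{2A}/v$, and message $j$ cannot depart before it has seen off time $d_j$. The function $x\mapsto\mathbb E[(\|U-x\|-r^*)^+]$ is convex and even, so it is smallest at the origin:

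$$
\mathbb E[(\|U-x\|-r^*)^+]/v\ge\delta\qquad\text{for all }x. \tag{9}
$$

Fix an integer $k\ge1$ and take $f'(x)=\min(x,ks)$ in (8). Call a message *light* if it finds fewer than $k$ others on arrival. We bound three terms of (8).

- The left side is at most $ks^2N(t)$.
- By convexity, the $j$th jump is at least $sf'(V_j)$. If $j$ is light, then $V_j+s\le ks$ and the jump equals $sf'(V_j)+s^2/2$.
- At most $k$ light messages are present at any time, because the latest of them found all the others. When the collector is off, $V=sN$, so $f'(V)=s\min(N,k)$ is at least $s$ times the number of light messages present. The last integral is therefore at least $s\sum d_j$, summed over the light messages that have departed by time $t$.

Extending this last sum to the light messages still present adds at most $s\Delta N(t)$. Hence

$$
s(ks+\Delta)N(t)\;\ge\;s\sum_{a_j\le t}f'(V_j)-\int_0^tf'(V)+s\sum_{\substack{a_j\le t\\ j\text{ light}}}\Big(\frac s2+d_j\Big).
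$$

Let $C=\sup_t\mathbb EN(t)$, so that $\mathbb P(N(u)<k)\ge1-C/k$ for all $u$. Take expectations using (6) and (9), and divide by $t$. Since $\rho<1$ by Theorem 1,

$$
(1-\rho)\langle V\rangle_t\;\ge\;(1-\rho)\langle f'(V)\rangle_t\;\ge\;\rho\Big(\frac s2+\delta\Big)\Big(1-\frac Ck\Big)-\frac{s(ks+\Delta)C}{t}.
$$

Let $t\to\infty$, then $k\to\infty$, and apply (5). ∎

## V. Collector Policies

For a $\tau$-bounded policy, Theorem 2 controls the second moment and no threshold is needed. Put $\bar D_t=\frac1{\lambda t}\,\mathbb E\sum_{a_j\le t}D_j$.

**Lemma 1.** *If $\rho<1$ and the policy is $\tau$-bounded, then*

$$
\frac{\langle N\rangle_t}{\lambda}=s+\frac{\lambda s^2/2+\bar D_t}{1-\rho}+O(1/t).
$$

*Proof.* Take $f(x)=x^2/2$ in (8). The $j$th jump is $sV_j+s^2/2$. The last integral is $s\int_0^tNI$, which is within $s\tau N(t)$ of $s\sum_{a_j\le t}D_j$. By Theorem 2, $\mathbb E[V(t)^2]$ and $\mathbb EN(t)$ are bounded. Taking expectations with (6) gives

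$$
(1-\rho)\langle V\rangle_t=\rho\,(s/2+\bar D_t)+O(1/t).
$$

Now apply (5). ∎

Since $\bar D_t\le\tau$, the TSPN policy has $T\le s+(\lambda s^2/2+2L/v)/(1-\rho)$. For the Partitioning policy we can find the limit of $\bar D_t$.

**Theorem 4.** *For $\rho<1$, the delay of the Partitioning policy is*

$$
T_{\rm part}=s+\frac{\lambda s^2}{2(1-\rho)}+\frac{(n_s-\rho)\,\ell}{2v(1-\rho)}, \tag{10}
$$

*and the upper limit in (3) is a limit.*

*Proof.* Let $R(u)$ be the time left in the current hop, with $R(u)=0$ during a reception. Number the cells $0,\dots,n_s-1$ along the cycle, starting from the one that the collector is serving or approaching. A message arriving at time $u$ in cell $i$ has $D_j=R(u)+ih$. (Almost surely, no arrival coincides with the end of a hop or a reception.) Its cell is uniform, so (6) gives

$$
\bar D_t=\langle R\rangle_t+(n_s-1)h/2.
$$

Each completed hop adds $h^2/2$ to $\int R$ and $h$ to $\int I$. Also $\langle I\rangle_t\to1-\rho$, by (4) with $u=0$ and (7). Thus $\langle R\rangle_t\to(1-\rho)h/2$ and $\bar D_t\to(n_s-\rho)h/2$. Lemma 1 gives (10). ∎

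With $\ell=\sqrt2\,r^*$, formula (10) is equation (13) of [9]. Theorems 3 and 4 prove (1).

## VI. Multiple Collectors

Now let there be $m$ collectors whose receptions do not interfere, and put $\rho=\lambda s/m$. The processes $N$ and $V$ refer to the whole system. Equation (5) still holds, because each completed reception still adds $s^2/2$ to $\int(sN-V)$.

### A. Stability

**Theorem 5.** *A stable policy exists if and only if $\rho<1$. Every stable policy satisfies*

$$
T\ge\frac s2+\frac{s}{2m(1-\rho)}=s+\frac{\lambda s^2}{2m^2(1-\rho)}-\frac{(m-1)s}{2m}. \tag{11}
$$

*For fixed $m$ and $r^*>0$, the optimal delay is $\Theta(\frac1{1-\rho})$ as $\rho\to1$.*

*Proof.* Work drains at rate at most $m$, so $V(t)\ge s\Lambda(u,t]-m(t-u)$ for all $u\le t$. That is, $V\ge mM_{s/m}$. The P-K formula and (5) give the necessity of $\rho<1$ and the bound (11).

Conversely, cut $\mathcal R$ into $m$ parts of equal area. Let each collector run the TSPN policy, from a fixed base, on the messages of one part. Each part has Poisson arrivals of rate $\lambda/m$ and tours of bounded length. Theorem 2 uses no geometry, so for $\rho<1$ it gives stability and delay $O(\frac1{1-\rho})$ in each part. ∎

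If $m$ is a perfect square, the parts can be congruent squares, each served by the Partitioning policy. The delay is then exactly (10), with $\lambda/m$ in place of $\lambda$ and with $n_s$ the number of cells per part.

### B. Delay Lower Bound

Following [9], a *network partitioning policy* divides $\mathcal R$ into $m$ fixed measurable parts and assigns the messages of each part to its own collector.

**Theorem 6.** *Let $\delta(p)=\frac1v\big(\frac23\sqrt{pA/\pi}-r^*\big)^+$. Every stable network partitioning policy satisfies*

$$
T\ge s+\frac{\lambda s^2/(2m)+\delta(1/m)}{1-\rho}. \tag{12}
$$

*Proof.* Let $U'$ be uniform on a part of area $pA>0$. For every point $x$ we have $\mathbb P(\|U'-x\|\le y)\le\pi y^2/(pA)$. Hence

$$
\mathbb E\|U'-x\|\ge\int_0^{\sqrt{pA/\pi}}\Big(1-\frac{\pi y^2}{pA}\Big)dy=\frac23\sqrt{pA/\pi},
$$

and (9) holds for $U'$ with $\delta(p)$ in place of $\delta$. The proof of Theorem 3 used the region only through (9) and the bound $d_j\le\Delta$. It therefore applies to this part, with arrival rate $\lambda p$.

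Let the parts have areas $p_1A,\dots,p_mA$. Then $\lambda sp_i<1$ by Theorem 1, and adding the bounds for the parts with weights $p_i$ gives

$$
T\ge s+\sum_{i=1}^m g(p_i),\qquad g(p)=\frac{\lambda s^2p^2/2+p\,\delta(p)}{1-\lambda sp}.
$$

The function $p\,\delta(p)$ has the form $(cp^{3/2}-c'p)^+$ with $c,c'>0$. So the numerator of $g$ is nonnegative, nondecreasing and convex on $[0,1/(\lambda s))$, and so is $1/(1-\lambda sp)$. By the product rule, the right derivative of $g$ is nondecreasing. Thus $g$ is convex and $\sum_ig(p_i)\ge mg(1/m)$, which is (12). ∎

Dropping the term $\lambda s^2/(2m)$ from (12) gives Theorem 6 of [9]. Averaging that bound with (11) gives Theorem 7 of [9].

## VII. Conclusion

With a fixed positive reception range, a collector can ensure that no message waits through more than a constant amount of travel. Dividing this travel among the waiting messages bounds the workload by a constant plus that of an M/D/1 queue with slightly longer services. This comparison gives stability for $\rho<1$ and delay of order $\frac1{1-\rho}$, and the chain rule supplies the constants of Çelik and Modiano. The argument does not cover $r^*=0$, where tour lengths are unbounded. As in [9], the travel-dependent lower bound for several collectors is proved only for network partitioning policies.
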